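# Identity-blind Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity-aware Graph Neural Networks (ID-GNNs) were introduced in part because message passing gives every node of a featureless $d$-regular graph the same embedding. We show that, in the worst case, identity does not repair this failure at all. For every $d\ge4$ and infinitely many $n$, we construct $2^{n/100}$ non-isomorphic connected $d$-regular graphs on $n$ nodes, each without non-trivial automorphisms. With constant input features, ID-GNNs of any depth and width give one common embedding to all nodes of all these graphs. This remains true with $n^{1/100}$ identity nodes, and for one large fixed degree with $\Omega(n)$ identity nodes, which is the optimal order. The lower bounds hold for the Weisfeiler-Lehman (WL) hierarchy, and for that hierarchy degree four is the exact threshold: a connected cubic graph whose nodes are all equivalent under 10-WL is vertex-transitive.

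## 1 Introduction

A message passing Graph Neural Network (GNN) is constant on the nodes of a regular graph without features. You, Gomes-Selman, Ying and Leskovec (2021) proposed two remedies. ID-GNN-Full gives the node being embedded its own message function. ID-GNN-Fast supplies closed-walk counts as input features. In their Table 1, walk lengths up to six distinguish every sampled random regular graph of degree 4, 5 or 6.

How much of this can become a guarantee? Some pairs of graphs are known to defeat ID-GNNs, and no equivariant model can separate nodes related by an automorphism. A very modest guarantee is compatible with both facts: *on an asymmetric regular graph of fixed degree, identity should separate at least one pair of nodes.* Here asymmetric means that the only automorphism is the identity.

**Present work.** We show that this guarantee fails for every degree at least four, even with polynomially many identity nodes. We hide an overdetermined linear system in a Cayley graph. The group makes all nodes look alike locally. The right-hand side of the system destroys every symmetry, but no small set of equations reveals it. We then show that cubic graphs cannot hide asymmetry from the WL hierarchy.

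Our contributions are:
**(1)** For each $d\ge4$, exponentially many asymmetric $d$-regular graphs on which ID-GNNs with $n^{1/100}$ identity nodes are constant.
**(2)** The optimal order $\Omega(n)$ for one fixed degree.
**(3)** A proof that 10-WL recognizes vertex-transitivity of connected cubic graphs.

## 2 Related Work

**Limits of node marking.** Node-based subgraph GNNs, including ID-GNNs, are bounded by 3-WL (Frasca et al. 2022; Zhang et al. 2023). Qian et al. (2022) treat several marked nodes. The lower bounds in this line of work give indistinguishable pairs of graphs, in the style of Cai, Fürer and Immerman (1992; CFI).

**Asymmetric hard instances.** Multipedes (Gurevich and Shelah 1996; Neuen and Schweitzer 2018) use overdetermined parity systems to make CFI graphs asymmetric, and we borrow this idea. Their indistinguishable nodes lie within small gadgets. Asymmetric strongly regular graphs make a single identity useless, but their degree must grow. Distance-regular graphs do not help either, since there are only finitely many of each degree $d\ge3$ (Bang et al. 2015).

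**WL and vertex-transitivity.** The closest work is by Fuhlbrück, Köbler, Ponomarenko and Verbitsky (2021). Developing an idea of Evdokimov, they show that WL of linear dimension can miss that a graph is not vertex-transitive. Their example is a disjoint union of two vertex-transitive CFI graphs, so it has two node orbits. Ours are connected, have bounded degree and have $n$ orbits.

**Cubic graphs.** Our positive result adapts Tutte's (1947) argument on $s$-arcs, and its exceptional digraphs are those of Praeger and Xu (1989). Barbieri, Sabatini and Spiga (2026) study how many nodes must be fixed to destroy the symmetry of a cubic vertex-transitive graph. In our setting no group is given, and transitivity is the conclusion.

## 3 Preliminaries

Graphs are finite and simple, and all input features are equal. In an *ID-GNN with $\ell$ identity nodes*, the root $v_1$ and further nodes $v_2,\dots,v_\ell$ have their own message functions:

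$$\mathbf h_u^{(i)}=\mathrm{Agg}^{(i)}\Big(\{\!\{\mathrm{Msg}^{(i)}_{c(w)}(\mathbf h_w^{(i-1)}):w\in\mathcal N(u)\}\!\},\ \mathbf h_u^{(i-1)}\Big),\qquad c(w)=\{p:w=v_p\}.$$

The root's final states are pooled over all choices of $v_\ell,\dots,v_2$ by multiset functions. Messages may be restricted to an ego network of the root. The functions, depth and width are arbitrary. ID-GNN-Full is the case $\ell=1$.

A *$k$-strategy* between two graphs or digraphs is a set of pairs $(P,P')$ of tuples of equal length at most $k$ such that:

1. $P\mapsto P'$ preserves equality, adjacency and their negations.
2. The set is closed under deleting and reordering positions.
3. If the length is below $k$, there is a bijection $y\mapsto y'$ of the node sets with every $(Py,P'y')$ in the set.

We write $P\equiv_kP'$ if some $k$-strategy contains $(P,P')$. This equivalence relation is itself a strategy, and we call its classes *types*. It is the bijective pebble game of Hella (1996), and corresponds to $k$-WL in the numbering where 2-WL has the power of color refinement. A graph, or a family of graphs, is *$k$-flat* if all its nodes have the same type.

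For $k\ge3$, induction using property 3 shows that the type of $(u,v)$ determines the number of walks of each length from $u$ to $v$. In particular it determines their distance.

**Lemma 1.** *On an $(\ell+2)$-flat family with $\ell\ge1$, every ID-GNN with $\ell$ identity nodes is constant, and so is every ID-GNN-Fast.*

*Proof.* This is the standard simulation. Suppose $(\bar v,u)\equiv_{\ell+2}(\bar v',u')$, where $\bar v$ lists the identity nodes. Property 3 matches each neighbor $w$ of $u$ with a neighbor $w'$ of $u'$ so that $(\bar v,w)\equiv_{\ell+2}(\bar v',w')$. This preserves identities and distances to the root. By induction on the layer, $u$ and $u'$ have equal states. Property 3 also matches the choices of $v_2,\dots,v_\ell$. For ID-GNN-Fast, all closed-walk features agree, including degrees, so all states agree. ∎

## 4 Identity-blind Regular Graphs

### 4.1 Limits of Identity: Theoretical Results

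**Identity can fail completely in every degree from four on.**

**Proposition 1.** *For every $d\ge4$ and infinitely many $n$, there is a $(\lfloor n^{1/100}\rfloor+2)$-flat family of at least $2^{n/100}$ pairwise non-isomorphic, connected, asymmetric $d$-regular graphs on $n$ nodes.*

We put a five-bit vector over each element of a finite quotient of the modular group. Two edges at each node transform the vector invertibly, and the other two forget one bit. The transformations are chosen so that every non-backtracking route forgets everything after eight such losses. This makes the linear system locally solvable, although it has six equations for every five unknowns. Appendix A gives the proof.

**A linear number of identities can fail.**

**Proposition 2.** *There are a degree $d_0$ and a constant $c>0$ such that, for infinitely many $n$, there is a $\lfloor cn\rfloor$-flat family of at least $2^{cn}$ pairwise non-isomorphic, connected, asymmetric $d_0$-regular graphs on $n$ nodes.*

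The linear order is optimal, because $n$ identities can name every node. Appendix B proves the proposition by running the same argument with polynomials on an expander.

**Cubic graphs are different.**

**Proposition 3.** *A connected cubic graph is 10-flat if and only if it is vertex-transitive.*

Thus Proposition 1 is false for $d=3$, even if we ask for only one graph with two orbits. In Appendix C we show that either a few nodes determine all the others, or the graph has an explicit symmetric form.

### 4.2 Limits of Identity: Case Studies

The following statements concern the families of Proposition 1 and hold at every depth.

**Node-level: Classification.** Since the graphs are asymmetric and non-isomorphic, every labeling of their nodes is an isomorphism-invariant target. An ID-GNN is constant, so it does no better than predicting the most frequent label on any of these targets.

**Edge-level: Conditional embeddings.** Let $\mathbf h_{u|v}$ be the state of $u$ when $v$ carries the identity. By the proof of Lemma 1, the multiset $\{\!\{\mathbf h_{u|v}\}\!\}_u$ is the same for every $v$. Each value is therefore shared by at least $n$ ordered pairs, although no two pairs are related by an automorphism.

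**Graph-level: Differentiating regular graphs.** Table 1 of You et al. reports the number of distinct representations among 100 graphs, which reaches 100 for $d=4,5,6$. For any 100 graphs from one of our families, at the same degrees, that number is 1.

## 5 Conclusion

For each degree $d\ge4$, ID-GNNs can collapse as completely as ordinary GNNs, even on connected asymmetric graphs. Two questions remain open. We do not know whether Proposition 2 holds with $d_0=4$. Also, Proposition 3 concerns 10-WL, and does not decide whether a single-identity ID-GNN can be constant on an asymmetric cubic graph. We have not optimized the constants $1/100$ and $10$.

## A Proof of Proposition 1

### A.1 Construction

**The group.** $\mathrm{PSL}_2(\mathbb Z)$ is the free product of the cyclic groups generated by
$$a=\begin{pmatrix}0&-1\\1&1\end{pmatrix},\qquad b=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$
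of orders 3 and 2. A word is *reduced* if it alternates between $b$ and letters $a^{\pm1}$.

For large $j$, let $\Gamma=\mathrm{SL}_2(\mathbb Z/2^j)/\{\pm I\}$, of order $m=3\cdot8^{j-1}$. Reduction modulo 2 maps $\Gamma$ onto $S_3$, and its kernel $N$ is a 2-group. A word with $i$ letters $a^{\pm1}$ has entries of absolute value at most $2^i$. Hence no nonempty reduced word with $i<j$ is trivial in $\Gamma$.

Let $Y$ be the Cayley graph of $\Gamma$ for $a^{\pm1},b$. Its triangles $g\langle a\rangle$ are called *blocks*. Contracting them gives a cubic graph $H$ of girth at least $j$.

**The graphs.** Let $W=\mathbb F_2^5$ and $e=(1,0,0,0,0)$, and put
$$Ax=(x_2,\ x_3,\ x_1,\ x_5,\ x_4+x_5),$$
$$Bx=(x_1,\ x_4,\ x_2+x_3+x_4,\ x_2,\ x_2+x_3+x_5).$$
Then $A^3=B^2=I$ and $Be=e$. A *twist* is a map $t:\Gamma\to W/\langle e\rangle$ with $t(gb)=Bt(g)$. The graph $G_t$ has nodes $\Gamma\times W$ and edges
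$$(g,x)\sim(ga,Ax),\qquad (g,x)\sim(gb,y)\ \text{ if }\ y+Bx=t(g)\pmod e.$$
It is 4-regular. We call $\{g\}\times W$ a *fiber*.

For general $d$, write $d=4+r+32h$ with $0\le r\le31$, and fix a set $T\subseteq W\setminus\{0\}$ of size $r$. Take disjoint *copies* $G_{t_0},\dots,G_{t_h}$. Inside each fiber, join $x$ to $x+v$ for $v\in T$. Completely join any two fibers over the same $g$ in different copies. The resulting graph $G(t_0,\dots,t_h)$ is $d$-regular and has $n=32m(h+1)$ nodes.

**Gauges.** A *gauge* is a map $s:\Gamma\to W$ with $s(ga)=As(g)$, so it has one free vector per block. Define the twist
$$\delta s(g)=s(gb)+Bs(g)\pmod e.$$
The map $(g,x)\mapsto(g,x+s(g))$ is an isomorphism $G_t\to G_{t+\delta s}$. Twists form a space of dimension $2m$ and gauges one of dimension $5m/3$. The group $\Gamma$ acts on both by left translation, commuting with $\delta$.

### A.2 Two linear computations

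A word *mixes* if, for every path in $Y$ spelling it, every node over its start is joined to every node over its end by a lift of that path to $G_t$.

**Lemma 2.** *For every twist, each reduced word with at least eight letters $b$ mixes. Among reduced words that begin and end with $b$ and contain seven letters $b$, exactly one fails to mix, namely $(ba)^3b(a^{-1}b)^3$.*

*Proof.* The ends of the lifts from a given node form a coset of a subspace $R$. Initially $R=0$. A letter $a^{\pm1}$ replaces $R$ by $A^{\pm1}R$, and a letter $b$ replaces it by $BR+\langle e\rangle$. So a word fails to mix exactly when some nonzero functional, pulled back through the word from its end, vanishes on $e$ at every letter $b$.

There are fifteen nonzero functionals vanishing on $e$. Write $234$ for $x_2+x_3+x_4$, and so on. Composition with $A$ stays among these fifteen only in the cases
$$2\mapsto3,\quad24\mapsto35,\quad25\mapsto345,\quad245\mapsto34,\quad4\mapsto5\mapsto45\mapsto4.$$
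Denote these steps and their inverses by $-$, and composition with $B$ by $\leftrightarrow$. Apart from the steps among $4,5,45$, the complete list is
$$234\leftrightarrow3-2\leftrightarrow4,\qquad235\leftrightarrow5,\qquad24\leftrightarrow24-35\leftrightarrow45,$$
$$2345\leftrightarrow25-345\leftrightarrow245-34\leftrightarrow34,\qquad23\leftrightarrow23.$$

Consider sequences that alternate between $\leftrightarrow$ and $-$. One with no step among $4,5,45$ has at most five arrows. Starting with an arrow from $4$, $5$ or $45$, a sequence continues for at most 2, 1 or 5 arrows respectively. The maximum is therefore seven, attained only by
$$234\leftrightarrow3-2\leftrightarrow4-45\leftrightarrow35-24\leftrightarrow24-35\leftrightarrow45-4\leftrightarrow2-3\leftrightarrow234.$$
Its six steps $-$ compose with $A^{-1},A^{-1},A^{-1},A,A,A$. Reading backwards gives the stated word. ∎

In particular, all our graphs are connected.

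**Lemma 3.** *The map $\delta$ is injective.*

*Proof.* A 2-group acting linearly on a nonzero finite $\mathbb F_2$-space fixes a nonzero vector. So it suffices to show that an $N$-invariant gauge $s\in\ker\delta$ is zero. Such a gauge is a function on $S_3$, where $a^ib=ba^{-i}$. Put $x=s(1)$ and $y=s(b)$. Then $A^{-i}y=BA^ix\pmod e$ for $i=0,1,2$, that is,
$$\begin{aligned}
(y_2,y_3,y_4,y_5)&=(x_4,\ x_2+x_3+x_4,\ x_2,\ x_2+x_3+x_5),\\
(y_1,y_2,y_4+y_5,y_4)&=(x_5,\ x_1+x_3+x_5,\ x_3,\ x_1+x_3+x_4+x_5),\\
(y_3,y_1,y_5,y_4+y_5)&=(x_4+x_5,\ x_1+x_2+x_4+x_5,\ x_1,\ x_1+x_2+x_4).
\end{aligned}$$
Since $y_4=x_2$ and $y_5=x_1$, the last entry gives $x_4=0$. Comparing $y_4+y_5$ in the first two rows gives $x_5=0$. Comparing the expressions for $y_2,y_3,y_5$ now gives $x_1=x_3$, $x_2=x_3$ and $x_1=0$. Hence $x=y=0$. ∎

### A.3 Asymmetry

**Lemma 4.** *Every isomorphism $G(t_0,\dots,t_h)\to G(t'_0,\dots,t'_h)$ maps copies to copies. On each copy it is a left translation followed by a gauge.*

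*Proof.* **Fibers are preserved.** By Lemma 2, two nodes of a fiber are at distance at most 30. Consider nodes over $g$ and $g'$. If $d_Y(g,g')\le15$, their distance is at most 46. Otherwise, by Lemma 2, it equals $d_Y(g,g')$, plus one if they lie in different copies. So all nodes of a fiber have the same sphere of radius 50.

Different fibers have different spheres. For two fibers over the same $g$, this follows from the extra one in the distance. For $g\ne g'$, it suffices to find $g''$ with $d_Y(g,g'')=50<d_Y(g',g'')$. If $d_Y(g,g')>100$, any element at distance 50 works. Otherwise follow a reduced word from $g$ whose first letter is of the other kind than the first letter towards $g'$. This works because reduced words of length at most 150 are geodesic for large $j$.

An isomorphism therefore preserves fibers. Between adjacent fibers, the $a$-edges, $b$-edges and edges across copies have degrees 1, 2 and 32. So it also preserves these kinds of edges, and hence the copies.

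**The map on $\Gamma$ is a translation.** On a copy, the induced automorphism of $Y$ preserves the paths that fail to mix. By Lemma 2, it preserves the paths spelling $(ba)^3b(a^{-1}b)^3$. Every step $g\to ga$ is the second step of such a path. The automorphism thus commutes with right multiplication by $a$ and $b$, and is a left translation.

**The remaining map is a gauge.** After removing the translation, the map has the form $(g,x)\mapsto(g,\theta_g(x))$, with $\theta_{ga}A=A\theta_g$. Let $U$ be the subspace of vectors $v$ with $\theta_g(x+v)=\theta_g(x)+v$ for all $g,x$. It is $A$-invariant. It contains $e$, because $(g,x+e)$ is the only other node with the same $b$-neighbors as $(g,x)$. So $U$ contains the first three unit vectors, which gives $U+BU=W$.

Preservation of $b$-edges says that
$$\theta_{gb}(Bx+t(g))=B\theta_g(x)+t'(g)\pmod e,$$
where $t,t'$ are the two twists. Hence $\theta_g(x+v)+\theta_g(x)+v\in\langle e\rangle$ for all $v\in BU$, and so for all $v\in W$. The same statement at $ga$ puts this vector in $\langle A^{-1}e\rangle$. It is therefore zero, and each $\theta_g$ is a translation. ∎

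By Lemma 3 there are $2^{m/3}$ *classes* of twists modulo $\operatorname{im}\delta$.

**Lemma 5.** *An element $\gamma\in\Gamma$ of prime order fixes at most $2^{m/6}$ classes.*

*Proof.* The order is 2 or 3. We show that each fixed class contains an invariant twist. As $\delta$ is injective, it then suffices to subtract the dimension of the invariant gauges from that of the invariant twists.

*Order 2.* Here $\gamma$ moves every block. If $\gamma t+t=\delta s$, then $\gamma s=s$ by Lemma 3. Restricting $s$ to one block in each orbit gives a gauge $s'$ with $s=s'+\gamma s'$. Then $t+\delta s'$ is invariant. Invariant gauges have dimension $5m/6$. Invariant twists have dimension $m$: a swapped pair of edges of $H$ contributes 4, and a reversed edge contributes 2, the dimension of the fixed space of $B$ on $W/\langle e\rangle$.

*Order 3.* If the class of $t$ is fixed, it contains the invariant twist $t+\gamma t+\gamma^2t$. The action on edges of $H$ is free, so invariant twists have dimension $2m/3$. The three neighbors of a fixed block are permuted cyclically. As $H$ has no 4-cycles, fixed blocks have disjoint closed neighborhoods, so at most a quarter of the blocks are fixed. Each contributes dimension 1 to the invariant gauges, since $A$ fixes a line. Their total dimension is at least $\frac m3(\frac34\cdot\frac53+\frac14)=\frac m2$. ∎

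So $\Gamma$ has at least $(2^{m/3}-m2^{m/6})/m$ free orbits on classes. For each set of $h+1$ such orbits, choose one twist from each and form $G(t_0,\dots,t_h)$. By Lemmas 3 and 4, these graphs are asymmetric and pairwise non-isomorphic. Their number is at least $2^{n/96}/n^{O(1)}$, which exceeds $2^{n/100}$ for large $j$.

### A.4 Flatness

We use a local consistency argument of the kind familiar for parity systems (see Atserias and Dawar 2019). Put $k=\lfloor n^{1/100}\rfloor+2$ and fix twists $t,t'$. Regard $\delta s=t+t'$ as a system with one vector equation per edge of $H$.

For a set $X$ of at most $k$ blocks, call an edge set $F\subseteq E(H)$ *$X$-tight* if it has neither of the following:

- a block outside $X$ of degree one in $F$;
- a path of eight edges whose inner blocks lie outside $X$ and have degree two in $F$.

Tightness is preserved when $X$ grows. It is also preserved by unions, since a tight set containing one edge of a forbidden path of the union would contain the whole path.

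**Small tight sets.** We claim that an $X$-tight set with at most $84k$ edges has at most $42|X|$ edges.

Let $F$ have $f$ edges and span $v$ blocks, of which $n_i$ have degree $i$. Cut it at the blocks that lie in $X$ or have degree three. This gives at most $3(n_3+|X|)/2$ paths, each with at most seven edges. Since $n_1\le|X|$,
$$2f-2v=n_3-n_1\ge 2f/21-2|X|.$$
If $f>42|X|$, the average degree therefore exceeds $84/41$. A graph of average degree $\bar d\ge2$ and girth at least $j$ has at least $(\bar d-1)^{j/2-1}$ vertices (Alon, Hoory and Linial 2002). So $f\ge(43/41)^{j/2-1}$. This exceeds $84k$ for large $j$, because $\frac12\log_8(43/41)>0.011$. The claim follows.

Let $\mathrm{cl}(X)$ be the union of all $X$-tight sets with at most $42k$ edges. Applying the claim one union at a time shows that $\mathrm{cl}(X)$ is tight and has at most $42|X|$ edges. It grows with $X$ and contains every edge with both ends in $X$. It is empty when $|X|\le1$, since a nonempty graph with at most one leaf contains a cycle and $j>42$.

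**Extension.** Suppose $X\subseteq X'$, $|X'|\le k$, and $s$ solves the equations on $\mathrm{cl}(X)$. We can change $s$ outside $X$ so that it solves those on $\mathrm{cl}(X')$.

To do so, delete forbidden pendant edges and paths from $\mathrm{cl}(X')$ until an $X$-tight set remains. This set lies in $\mathrm{cl}(X)$, so $s$ solves it. Now restore the deleted pieces in reverse order. For a pendant edge, choose the value at its leaf. For a path, Lemma 2 applied to $G_{t+t'}$ supplies values at its inner blocks. These blocks lie outside $X$ and meet no other edge currently present.

**The strategy.** Take all pairs $(P,P')$ in which $P'$ is the image of $P$ under a gauge solving $\mathrm{cl}(X)$, where $X$ is the set of blocks met by $P$. Property 1 holds because $\mathrm{cl}(X)$ contains all edges within $X$. Property 2 holds by monotonicity. For property 3, extend the gauge to $\mathrm{cl}(X\cup\{z\})$ separately for each block $z$, and use that extension on the nodes over $z$.

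Since the closure of one block is empty, this strategy relates $(g,x)$ in $G_t$ to every $(g,y)$ in $G_{t'}$. With several copies, use one gauge per copy. Translations of fibers preserve all the added edges. Finally, permuting the copies and translating by $\Gamma$ moves any fiber to any other, and changes only the twists, which were arbitrary. So the whole family is $k$-flat. ∎

## B Proof of Proposition 2

**The base graph.** The kernel of $\mathrm{PSL}_2(\mathbb Z)\to S_3$ is free of rank two and maps onto $N$. By Selberg's theorem, the resulting 4-regular Cayley graphs of $N$ have second eigenvalue at most $4-\eta$, with $\eta>0$ independent of $j$ (Lubotzky 1994).

Let $S$ be the set of freely reduced words of odd length $L$ in the two generators, and let $\Delta=|S|=4\cdot3^{L-1}$. The adjacency matrix for $S$ is the $L$-th non-backtracking polynomial of the original adjacency matrix. This polynomial is negative below $-2\sqrt3$, and is $o(3^L)$ uniformly on $[-2\sqrt3,4-\eta]$. So we can fix $L\ge3$ such that $\mathrm{Cay}(N,S)$ has second eigenvalue at most $\Delta/16$. For large $j$, the elements of $S$ are distinct in $N$ and have order greater than two.

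**The graphs.** Put $r=\Delta/4$. Fix a large power of two $q>16\Delta$ and a generator $\lambda$ of $\mathbb F_q^*$. Choose distinct nonzero $\alpha_\sigma\in\mathbb F_q$ for $\sigma\in S$, with $\alpha_{\sigma^{-1}}/\alpha_\sigma\in\{\lambda,\lambda^{-1}\}$. Let $W$ now be the space of polynomials over $\mathbb F_q$ with degree at most $r$ and constant term zero.

Almost every Cayley graph of a large elementary abelian 2-group has only translations as automorphisms (Dobson, Spiga and Verret 2016). By Chernoff's bound, in almost every such graph on $W$ any two nodes have at least $|W|/8$ common neighbors. Fix a graph with both properties and put it on each fiber of $N\times W$. Given a function $t$ from the edges of $\mathrm{Cay}(N,S)$ to $\mathbb F_q$, also join $(g,x)$ to $(g\sigma,y)$ when
$$x(\alpha_\sigma)+y(\alpha_{\sigma^{-1}})=t(\{g,g\sigma\}).$$
The result is connected and regular, with a degree $d_0$ independent of $j$ and with $n=q^r|N|$ nodes. Gauges are now arbitrary maps $s:N\to W$, and $\delta s$ is the left side of this equation at $x=s(g)$, $y=s(g\sigma)$.

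**Asymmetry.** Nodes in different fibers have at most $2\Delta|W|/q<|W|/8$ common neighbors. So isomorphisms preserve fibers and act on them by translations. Neighborhoods in the fiber over $g\sigma$ partition the fiber over $g$ into cosets of the kernel of evaluation at $\alpha_\sigma$. These kernels are distinct, so each label $\sigma$ is preserved. Every isomorphism is thus a left translation followed by a gauge.

If $\ker\delta\ne0$, it contains a nonzero constant gauge $x$, because $N$ is a 2-group. Then $x(Z)+x(\lambda Z)$ has $\Delta/2>r$ roots and is the zero polynomial. As $\lambda^i\ne1$ for $1\le i\le r$, this forces $x=0$, a contradiction.

Hence there are $q^{(\Delta/2-r)|N|}=q^{r|N|}$ classes. An involution of $N$ acts freely on vertices and edges, so the order-two argument of Lemma 5 shows that it fixes at most $q^{r|N|/2}$ classes. We obtain at least $q^{r|N|}/(2|N|)=2^{\Omega(n)}$ non-isomorphic asymmetric graphs.

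**Flatness.** Now call $F$ *$X$-tight* if every vertex outside $X$ has degree zero or more than $r$ in $F$. This is again preserved by unions and by enlarging $X$.

Suppose a tight $F$ has at most $|N|/32$ edges and spans $v$ vertices. Then $v\le|N|/16$, and the expander mixing lemma gives
$$r(v-|X|)\le2|F|\le\Delta v/8=rv/2.$$
Thus $v\le2|X|$ and $|F|\le r|X|/2$. If $|X|\le1$, then $v\le2$ and tightness forces $F=\emptyset$.

Take $k=\lfloor|N|/(32r)\rfloor$, and let $\mathrm{cl}(X)$ be the union of the $X$-tight sets with at most $rk/2$ edges. For the extension step, delete the edges at a vertex outside $X$ of degree between 1 and $r$. They can be restored, because a polynomial in $W$ can take any prescribed values at $r$ distinct nonzero points. The strategy of A.4 now shows that the family is $k$-flat, with $k=\Omega(n)$. ∎

## C Proof of Proposition 3

Vertex-transitive graphs are clearly flat, so we prove the converse.

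### C.1 Pinning

A tuple $P$ of length at most $k-2$ *pins* $y$ if $Py\equiv_kPy'$ implies $y=y'$. Suppose $z$ is pinned and $Py\equiv_kPy'$. Extending both tuples shows that $(z,y)\equiv_k(z,y')$. So a node is pinned whenever it is singled out by the types of its pairs with pinned nodes.

**Lemma 6.** *If a nonempty tuple pins every node of a $k$-flat graph, the graph is vertex-transitive.*

*Proof.* Let $P$ be the tuple and $v$ any node. Choose $P'\equiv_kP$ starting with $v$, and a bijection $\pi$ with $Py\equiv_kP'\pi(y)$ for all $y$. Given $y,z$, there is $w$ with $Pyz\equiv_kP'\pi(y)\pi(w)$. Then $Pz\equiv_kP'\pi(w)\equiv_kPw$, so $w=z$. Thus $\pi$ is an automorphism, and it sends the first entry of $P$ to $v$. ∎

Let $\mathrm{PX}(r,w)$ be the digraph on $\mathbb Z_r\times\{0,1\}^w$ with arcs $(i,c_1\dots c_w)\to(i+1,c_2\dots c_wc)$ for $c\in\{0,1\}$. Its line digraph is $\mathrm{PX}(r,w+1)$. Call two distinct vertices of a digraph *twins* if they have the same predecessors.

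**Lemma 7.** *Let $D$ be a connected 5-flat digraph, with loops allowed, in which each vertex has exactly two successors and two predecessors. Then three vertices pin all of $D$, or $D\cong\mathrm{PX}(r,w)$ for some $r,w\ge1$.*

*Proof.* In- and out-degrees agree, so $D$ is strongly connected. We use induction on its size.

**Case 1: $D$ has twins.** By flatness every vertex $x$ has a twin. Write $[x]$ for the pair. The successors of any vertex form such a pair. Define $D'$ on the pairs, with one arc for each vertex $x$, from $[x]$ to the pair of successors of $x$. Then $D$ is the line digraph of $D'$.

If some twins also share their successors, then all do, by flatness. In that case $D'$ is a directed cycle with doubled arcs, and $D\cong\mathrm{PX}(r,1)$.

Otherwise $D'$ has no parallel arcs. Relate two tuples in $D'$ if they have $\equiv_5$-equivalent representatives. This is a 5-strategy. Indeed, $[x]=[y]$ means that $x,y$ share a predecessor, and $[x]\to[y]$ means that $y$ has a predecessor in $[x]$. Both conditions are determined by the type of $(x,y)$. For property 3, a bijection of representatives induces a 2-regular bipartite multigraph on the pairs, which has a perfect matching.

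So $D'$ is 5-flat, and induction applies. If $D'$ is a PX digraph, so is $D$. Otherwise let $P$ represent three pairs that pin $D'$. If $Py\equiv_5Py'$, then $y$ and $y'$ have the same tail as arcs of $D'$. Extending by a successor shows that they have the same head. Hence $y=y'$.

**Case 2: $D$ has no twins.** Let $p\ge1$ be the largest length for which walks are determined by their endpoints. It exists because $2^p\le|D|$. A walk of length at most $p$ with pinned ends is pinned throughout.

Suppose first that, for some $i\le p+1$, the endpoint pairs of walks of length $i$ have more than one type. Take the least such $i$, which is positive by flatness. For a walk $x_0,\dots,x_{i-1}$, consider the types of $(x_0,y)$ as $y$ runs over the two successors of $x_{i-1}$. By minimality, this set of types does not depend on the walk. It therefore always has two elements. So if the walk is pinned, both successors are pinned. By strong connectivity, the ends of one such walk pin all of $D$.

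Otherwise the endpoint pairs of all walks of length $p+1$ have one type. By the choice of $p$, each such walk then has a different *partner* walk with the same ends and length. Partners differ in their second vertex and in their penultimate vertex, since walks of length $p$ are unique.

Fix a walk $x_0,\dots,x_{2p}$. The tuple $(x_0,x_p,x_{2p})$ pins it. We claim that, for $i\le p$, every walk of length $i$ from $x_0$ begins a pinned walk of length $2p$. For the inductive step, take a pinned walk $y_0,\dots,y_{2p}$ and $i<p$, and replace $y_i,\dots,y_{i+p+1}$ by a partner. The new vertex after $y_i$ is its other successor, so it is pinned. The rest of the partner has length $p$ and pinned ends. This proves the claim.

Let $R(x)$ be the set of ends of walks of length $p$ from $x$. We have pinned $R(x_0)$. If $x\to y$, partners show that each vertex of $R(y)$ has both predecessors in $R(x)$. There are no twins, so $R(y)$ is pinned whenever $R(x)$ is. Strong connectivity finishes the proof. ∎

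### C.2 From digraphs to cubic graphs

Let $G$ be connected, cubic and 10-flat. The three arcs leaving a node have the same multiset of types at every node. Below we apply Lemma 7 to a component of an auxiliary digraph. Strategies restrict to that component, because types determine reachability.

**Three arc types.** The neighbors of a pinned node are pinned. So one node pins $G$, and Lemma 6 applies.

**One arc type.** Define a digraph on the arcs of $G$ by $(x,y)\to(y,z)$ for $z\ne x$. Using two positions per arc turns $\equiv_{10}$ into a 5-strategy, so this digraph is 5-flat. It has no twins, whereas every PX digraph does. Hence three arcs pin a component $\Omega$.

The nodes met by the arcs of $\Omega$ form a set closed under adjacency, so every node is met. Let $P$ list the six ends of the three arcs. If $Py\equiv_{10}Py'$, extend $y$ to an arc of $\Omega$. The corresponding arc at $y'$ must be the same arc, so $y=y'$. Lemma 6 applies.

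**Two arc types.** The two type classes have different sizes, so each is closed under reversal. They form a perfect matching $x\mapsto\mu x$ and a 2-factor $C$. Put $x\to y$ when $y$ is a $C$-neighbor of $\mu x$. Types in $G$ determine this relation, so the digraph is 5-flat. The map $\mu$ reverses its arcs.

Let $\Omega$ be a component. The $C$-neighbors of $\mu\Omega$ lie in $\Omega$, and those of $\Omega$ lie in $\mu\Omega$. So $\Omega\cup\mu\Omega$ contains every node. If three vertices pin $\Omega$, they pin $G$, and Lemma 6 applies.

Otherwise $\Omega\cong\mathrm{PX}(r,w)$. A vertex with the zero word lies on a closed walk of length $r$, so by flatness every vertex does. Every binary word of length $w$ is then $r$-periodic, which gives $w\le r$. View a vertex as an assignment of bits to the positions $i,\dots,i+w-1$ of $\mathbb Z_r$. Rotations of $\mathbb Z_r$ and flips of single positions act transitively on $\Omega$, and a reflection $\rho$ of $\mathbb Z_r$ reverses its arcs.

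If $\mu\Omega\ne\Omega$, the edges of $G$ are $\{x,\mu x\}$ for $x\in\Omega$ and $\{\mu x,y\}$ for arcs $x\to y$ of $\Omega$. Every automorphism of $\Omega$ extends to $G$. The map $x\mapsto\mu\rho x$, $\mu x\mapsto\rho x$ is an automorphism exchanging the two halves. So $G$ is vertex-transitive.

If $\mu\Omega=\Omega$, then $\mu$ acts on first coordinates as $i\mapsto c-i$ for some $c$. Walks from $x$ to $\mu x$ have length $c-2i$ modulo $r$. All pairs $(x,\mu x)$ have the same type, so this residue does not depend on $i$, and $r\le2$. Then $G$ has $r2^w\le8$ nodes. The tuple of all its nodes pins it, and Lemma 6 applies. ∎
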